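# The approximation threshold for the largest $\mathcal B$-eigenvalue of a matrix with respect to a convex tensor

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a symmetric matrix with a positive eigenvalue, and let $\mathcal B$ be a convex positive definite symmetric tensor of fixed even order $l\ge4$. Every eigenpair satisfying the second-order necessary conditions is shown to approximate the largest $\mathcal B$-eigenvalue within a factor $\kappa_l$ independent of the dimension. A self-adaptive trust region method attains the ratio $\kappa_l+\varepsilon$ in polynomial time. The main result is that no polynomial-time algorithm attains $\kappa_l-\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$, even for $A=I$. It is also proved that $\kappa_4=3$ and $\kappa_l\sim(2/\pi^2)\,l\log l$. In particular, if $\mathrm{NP}\ne\mathrm{RP}$, the approximation threshold for the smallest Z-eigenvalue of a convex positive definite fourth-order tensor is exactly $9$.

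**Keywords** Symmetric tensors · Eigenvalues of tensors · Convex forms · Trust region method · Hardness of approximation

**Mathematics Subject Classification (2020)** 15A69 · 68Q17 · 90C26

## 1 Introduction

The spectral theory of symmetric tensors goes back to Qi [23] and Lim [17]. Extreme eigenvalues matter most in applications, since they decide positive definiteness and give best rank-one approximations.

For a real symmetric tensor $\mathcal B$ of order $l$ and dimension $n$, let $\mathcal Bx^{k}$ be its contraction with $k$ copies of $x\in\mathbb R^n$. Thus $\mathcal Bx^l$ is a form with gradient $l\mathcal Bx^{l-1}$ and Hessian $l(l-1)\mathcal Bx^{l-2}$. The tensor is called *positive definite*, or *convex*, if this form is. Following Cui et al. [7], a real pair $(\lambda,x)$ is a $\mathcal B$-eigenpair of a tensor $\mathcal A$ of order $m$ if
$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{l-1},\qquad \mathcal Bx^l=1.$$
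Taking the identity matrix for $\mathcal B$ gives the Z-eigenpairs.

Kolda and Mayo [16] computed Z-eigenpairs by a shifted power method, and Hao et al. [13] by a feasible trust region method. Cao et al. [6] designed a self-adaptive trust region method for extreme $\mathcal B$-eigenvalues. Their analysis ends with the second-order necessary conditions. It leaves open how far the computed eigenvalue can be from the extreme one, and whether another efficient method could come closer.

Hillar and Lim [14] proved that tensor eigenvalue problems are NP-hard. The general approximation ratios, such as those of So [25], grow with $n$. If $m\ge4$ is even, convexity of both tensors does not give a constant ratio. This is excluded for even $l\ge m$ unless $\mathrm P=\mathrm{NP}$ [3], and for $(m,l)=(4,2)$ under the exponential time hypothesis [2]. We therefore consider $m=2$, that is,
$$\lambda_{\max}=\max\{x^{\mathrm T}Ax:\ \mathcal Bx^l=1\}.\tag{1}$$
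Throughout, $l\ge4$ is even, $\mathcal B$ is convex and positive definite, and $A$ has a positive eigenvalue. Convexity is a promise on the input, since testing it is NP-hard [1]. For $A=I$, the number $\lambda_{\max}^{-l/2}$ is the smallest Z-eigenvalue of $\mathcal B$. An algorithm has *ratio* $\kappa$ if it returns $\lambda$ with $\lambda\le\lambda_{\max}\le\kappa\lambda$.

For $\mathcal Bx^l=\sum_i x_i^l$, the threshold of (1) is $((l-1)!!)^{2/l}$. Kindler et al. [15] proved hardness at this value under the unique games conjecture. Guruswami et al. [12] proved NP-hardness and a matching algorithmic bound. This value is $\sqrt3$ for $l=4$ and is asymptotic to $l/e$. It is the best earlier lower bound for (1) that we know. Bhattiprolu et al. [4] related quadratic maximization over general convex bodies to the type-2 constant. Montanari [20] and Mei et al. [19] proved approximation guarantees for local maxima of low-rank semidefinite programs.

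In this paper we determine the threshold of (1). Call a binary form $b(s,t)$ of degree $l$ *admissible* if it is convex, is even in each variable, and satisfies $b(1,0)=b(0,1)=1$. Put
$$\kappa_l=\max\{b_{tt}(1,0)/l:\ b\text{ admissible}\}.\tag{2}$$
We prove the following, for every fixed $\varepsilon>0$.

- Second-order points of (1) have ratio $\kappa_l$. For fixed $l$, a variant of the method of [6] has ratio $\kappa_l+\varepsilon$ in polynomial time.
- For fixed $l$, no polynomial-time algorithm has ratio $\kappa_l-\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$.
- $\kappa_4=3$, and $\kappa_l\sim(2/\pi^2)\,l\log l$ as $l\to\infty$.

The second statement is the main result. Its difficulty is that the hard tensors must be written down explicitly and must be convex everywhere.

Section 2 describes the algorithm, and Section 3 establishes its ratio. The matching lower bound is proved in Section 4. Section 5 evaluates $\kappa_l$, and Section 6 concludes.

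## 2 Self-adaptive trust region algorithm for convex tensors

Write $|x|$ for the Euclidean norm and $\|x\|=(\mathcal Bx^l)^{1/l}$. The latter is a norm, because its unit ball is a symmetric convex body. After a linear change of variables, we may assume that
$$|x|/\rho\le\|x\|\le|x|\tag{3}$$
for some $\rho\ge1$. At a point with $\|x\|=1$, put
$$\lambda=x^{\mathrm T}Ax,\qquad g=Ax-\lambda\mathcal Bx^{l-1},\qquad G=A-(l-1)\lambda\mathcal Bx^{l-2}.\tag{4}$$
A vector $d$ is *tangent* at $x$ if $d^{\mathrm T}\mathcal Bx^{l-1}=0$. We call $x$ a *second-order point* if $g=0$ and $d^{\mathrm T}Gd\le0$ for all tangent $d$. Every local maximizer of (1) is such a point.

As in [6], the subproblem at $x_k$ is
$$\max\ m_k(d)=g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}G_kd\quad\text{s.t. } d\text{ tangent at }x_k,\ |d|\le\Delta_k.\tag{5}$$
Fix $0<\eta_2<\eta_1<1$ and $0<c_0\le c_1<1\le c_2$. The radius is updated by any efficiently computable function $L:\mathbb R\to[c_0,c_2]$ with $L\le c_1$ on $(-\infty,\eta_2)$ and $L\ge1$ on $[\eta_1,\infty)$. In particular, $L$ may damp the expansion after a "too successful" iteration.

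**Algorithm 2.1**

**Step 1:** Given $\varepsilon\in(0,1)$, let $x_0$ be an eigenvector for the largest eigenvalue of $A$, scaled so that $\|x_0\|=1$. Set $\Delta_0=1$ and $k=0$.

**Step 2:** Compute $\lambda_k,g_k,G_k$ by (4). Find a feasible $d_k$ attaining at least half the optimal value of (5).

**Step 3:** If $m_k(d_k)\le\varepsilon\lambda_k\Delta_k^2/(16\rho^2)$, return $(\lambda_k,x_k)$.

**Step 4:** Let $\hat x=(x_k+d_k)/\|x_k+d_k\|$ and $r_k=(\hat x^{\mathrm T}A\hat x-\lambda_k)/(2m_k(d_k))$. Set $x_{k+1}=\hat x$ if $r_k\ge\eta_2$, and $x_{k+1}=x_k$ otherwise.

**Step 5:** Set $\Delta_{k+1}=\min\{1,L(r_k)\Delta_k\}$, increase $k$, and go to Step 2.

Step 2 takes polynomial time [27]. It asks for more than the truncated conjugate gradient solver of [6] guarantees on an indefinite model.

## 3 Approximation ratio of Algorithm 2.1

The first lemma is a generalized Cauchy–Schwarz inequality. The case $l=4$ and the reduction to binary forms are due to El Khadir [8].

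**Lemma 3.1** *The maximum in (2) is attained, $\kappa_l\ge l-1$, and*
$$(l-1)\,y^{\mathrm T}(\mathcal Bx^{l-2})y\le\kappa_l\|x\|^{l-2}\|y\|^2\quad\text{for all }x,y.$$

*Proof* An admissible form is nondecreasing in $|s|$ and in $|t|$. Hence $b^{1/l}$ is a norm, and $0\le b\le(|s|+|t|)^l$. So the admissible forms make up a compact set. The form $\frac12[(s+t)^l+(s-t)^l]$ gives $\kappa_l\ge l-1$. If $\|x\|=\|y\|=1$, then $\frac12[\mathcal B(sx+ty)^l+\mathcal B(sx-ty)^l]$ is admissible, which gives the inequality. □

**Lemma 3.2** *Let $\|x\|=\|y\|=1$, $\alpha=y^{\mathrm T}\mathcal Bx^{l-1}$ and $d=y-\alpha x$. Then $d$ is tangent at $x$, $|\alpha|\le1$, and*
$$y^{\mathrm T}Ay=\vartheta\lambda+2\alpha g^{\mathrm T}d+d^{\mathrm T}Gd\quad\text{for some }\vartheta\in[0,\kappa_l].\tag{6}$$

*Proof* Tangency is immediate. Since $\mathcal Bx^{l-1}$ is the gradient of the norm at $x$, we have $|\alpha|\le1$. Expanding $y^{\mathrm T}Ay$ gives (6) with
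$$\vartheta=\alpha^2+(l-1)d^{\mathrm T}(\mathcal Bx^{l-2})d=(l-1)y^{\mathrm T}(\mathcal Bx^{l-2})y-(l-2)\alpha^2.$$
The first expression is nonnegative by convexity. The second is at most $\kappa_l$ by Lemma 3.1. □

**Theorem 3.1** *Every second-order point of (1) satisfies $0<\lambda\le\lambda_{\max}\le\kappa_l\lambda$.*

*Proof* Applying (6) to a maximizer $y$ gives $0<\lambda_{\max}\le\vartheta\lambda$. □

**Theorem 3.2** *Fix $l$. Algorithm 2.1 stops after $O(\rho^6\varepsilon^{-3}\log2\rho)$ iterations, and its output satisfies $\lambda_{\max}\le(\kappa_l+\varepsilon)\lambda_k$. For rational input, the ratio $\kappa_l+\varepsilon$ is attained in time polynomial in the input length and $1/\varepsilon$.*

*Proof* By (3), $\lambda_0\ge\lambda_{\max}/\rho^2>0$, and $\lambda_k$ never decreases. Apply Lemma 3.2 to $x_k$ and a maximizer $y$. Then $|d|\le2\rho$, so $\pm\tau d$ are feasible in (5) for $\tau=\Delta_k/(2\rho)$. The better of the two has value
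$$\tau|g_k^{\mathrm T}d|+\tfrac12\tau^2d^{\mathrm T}G_kd\ \ge\ \tfrac12\tau^2(\lambda_{\max}-\kappa_l\lambda_k).$$
Hence $m_k(d_k)\ge\Delta_k^2(\lambda_{\max}-\kappa_l\lambda_k)/(16\rho^2)$. This proves the bound at termination.

For a tangent vector $u$ with $\|u\|=1$, the polynomial $\mathcal B(x_k+tu)^l$ takes values in $[1,2^l]$ on $[-1,1]$. The derivatives of its $(2/l)$th power are therefore bounded in terms of $l$. Thus
$$\|x_k+d_k\|^2=1+(l-1)d_k^{\mathrm T}(\mathcal Bx_k^{l-2})d_k+e_k,\qquad|e_k|\le C_l\Delta_k^3,$$
and substitution gives
$$r_k=\Big(1-\frac{\lambda_ke_k}{2m_k(d_k)}\Big)\|x_k+d_k\|^{-2}.$$

If Step 3 does not stop, then $\lambda_k|e_k|/(2m_k(d_k))\le8C_l\rho^2\Delta_k/\varepsilon$. So $r_k\ge\eta_1$ whenever $\Delta_k\le\Delta_*=c\varepsilon/\rho^2$, for a small constant $c$. It follows that $\Delta_k\ge c_0\Delta_*$ for all $k$.

Each accepted step therefore multiplies $\lambda_k$ by $1+\Omega(\varepsilon^3/\rho^6)$, which bounds the number of accepted steps. Each rejected step multiplies the radius by at most $c_1$. So the number of rejected steps is at most a constant times the number of accepted steps, plus $O(\log(1/\Delta_*))$.

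For rational input, let $\xi$ be a standard Gaussian vector and put $M=\mathbb E\,\mathcal B\xi^{l-2}$. This is a positive definite rational matrix of polynomial bit length. By Lemma 3.1,
$$(l-1)y^{\mathrm T}My\le\kappa_l\,\mathbb E\|\xi\|^{l-2}\,\|y\|^2.$$
The unit ball of $\|\cdot\|$ thus has inner and outer radii of polynomial bit length. Ellipsoidal rounding [11, Section 4.6] then achieves (3) with $\rho=O(n^{3/2})$ in polynomial time. All the estimates above tolerate inverse polynomial relative errors, so polynomially many digits suffice. □

## 4 Optimality of the ratio

Put $r=l/2$. We first construct a labeling problem in which only the intended labels can receive many votes. We then turn an extremal form of (2) into a polynomial in the votes that is almost convex when at most one label receives many. As in the Motzkin–Straus theorem [21], the votes are squares of variables.

The starting point is the smooth and strong canonical PCP theorem of Paradise [22]. PCPs of this kind were combined with unique satisfiability by Friggstad et al. [10] for clustering problems.

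**Lemma 4.1** ([22]) *There are constants $D$ and $c>0$, and a polynomial-time map from Boolean formulas $\varphi$ to lists of constraints, each on at most $D$ Boolean variables, with the following properties.*

- *All variables occur in equally many constraints.*
- *The solutions of the list are in bijection with those of $\varphi$.*
- *An assignment at relative Hamming distance $\xi$ from the solution set violates at least a fraction $c\xi$ of the constraints. Here $\xi=1$ if there is no solution.*

A *game* is an explicitly listed distribution of pairs $(u,w)$, with $u$ uniform on a set $U$. Each $u$ and each $w$ has a finite set of labels. Each pair has a map $p_{uw}$ from the labels of $u$ to those of $w$.

The next proof uses the sparse comparison idea of Feige and Kilian [9], with a random number of compared coordinates.

**Lemma 4.2** *Fix $\delta>0$. From a formula $\varphi$ with at most one solution, one can construct in polynomial time a game for which there are symbols $\sigma_w^*$ with the following properties.*

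(i) *$\operatorname{Var}\mathbb E[h_u\mid w]\le\delta\operatorname{Var}h_u$ for every $h:U\to\mathbb R$.*

(ii) *If $\varphi$ is satisfiable, there are labels $a_u^*$ with $p_{uw}(a_u^*)=\sigma_w^*$ for all pairs. Otherwise no $\sigma^*_w$ is a label.*

(iii) *For all labels $(a_u)_{u\in U}$,*
$$\mathbb E_w\max_{\sigma\ne\sigma_w^*}\mathbb P\big(p_{uw}(a_u)=\sigma\mid w\big)\le\delta.$$

*Proof* Apply Lemma 4.1. We may assume that each single constraint is satisfiable, since otherwise the list can be replaced by $\{v=0\},\{v=1\}$. Let $z^*$ be the solution of the list. If there is none, put $z^*\equiv\bot$, a symbol different from $0$ and $1$.

Draw a uniform constraint $C$ and a uniform variable $v$ of $C$. The law of $v$ is at most $D$ times the uniform law. After decreasing $c$, we have $c\le1/2$ and
$$\operatorname{viol}(z):=\mathbb P(z\text{ violates }C)\ge c\,\mathbb P(z(v)\ne z^*(v))\tag{7}$$
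for every assignment $z$.

*The game.* Choose a large integer $R$, and then a much larger integer $t$. Draw independent copies $(C_i,v_i)$, $1\le i\le t$. Draw $k$ uniformly from $\{R^2,R^4,\dots,R^{2R}\}$, and then a uniform $k$-subset $I$ of $\{1,\dots,t\}$. Put
$$u=(C_1,\dots,C_t),\qquad w=(I,(v_i)_{i\in I}).$$
A label of $u$ consists of a satisfying assignment of each $C_i$. The labels of $w$ form the set $\{0,1\}^I$. For each $i\in I$, the map $p_{uw}$ reads the value of $v_i$ in the $i$th assignment.

With $\sigma_w^*=(z^*(v_i))_{i\in I}$, property (ii) is clear. For (i), use the orthogonal Hoeffding decomposition $h=\sum_Jh_J$. Conditioning on $(C_i)_{i\in I}$ retains only the terms with $J\subseteq I$. A nonempty $J$ is retained with probability at most $R^{2R}/t$, and further averaging does not increase the variance.

*Decay of collisions.* Fix labels $(a_u)$, and let $Y_i$ be the value that the $i$th assignment of $a_u$ gives to $v_i$. Put
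$$\operatorname{err}(u)=\frac1t\sum_i\mathbb P(Y_i\ne z^*(v_i)\mid u).$$
For $\xi\in(0,1]$ and any fixed size $k=|I|\le R^{2R}$, define
$$Q_k=\mathbb E_w\sum_\sigma\mathbb P(\operatorname{err}(u)\ge\xi,\ Y_I=\sigma\mid w)^2.$$
With $c'=c/(D+1)$, we claim that
$$Q_{k+1}\le(1-c'\xi)Q_k+2^k\big(k/t+3(t-k)^{-1/2}\big).\tag{8}$$

Condition on $w$ and fix $\sigma$. Let $\chi$ be the indicator of the event $\{\operatorname{err}(u)\ge\xi,\ Y_I=\sigma\}$, which is now a function of $u$, and let $\alpha=\mathbb E\chi$. The pairs $(C_i,v_i)$ remain independent, and those with $i\notin I$ keep their original law. For $i\notin I$, let $\Delta_i$ be the $L^2$ norm of $\mathbb E[\chi\mid C_i]-\alpha$. By Bessel's inequality, $\sum_{i\notin I}\Delta_i^2\le1$.

Fix $i\notin I$, and put $P_j(v)=\mathbb E[\chi\mathbf 1_{Y_i=j}\mid v_i=v]$ for $j=0,1$. Let $z(v)$ be a value of $j$ maximizing $P_j(v)$, and put
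$$e_i=\mathbb E\min(P_0,P_1)=\mathbb E[\chi\mathbf 1_{Y_i\ne z(v_i)}].$$
The function $P=P_0+P_1$ has mean $\alpha$ and standard deviation at most $\Delta_i$. Since $P_0^2+P_1^2\le P^2-P\min(P_0,P_1)$, we get
$$\mathbb E(P_0^2+P_1^2)\le\alpha^2-\alpha e_i+2\Delta_i.\tag{9}$$

If $z$ violates $C_i$, it differs from the $i$th assignment of $a_u$ in some variable. Hence $De_i\ge\alpha\operatorname{viol}(z)-\Delta_i$. Together with (7), this gives
$$\mathbb E[\chi\mathbf 1_{Y_i\ne z^*(v_i)}]\le e_i+\alpha\operatorname{viol}(z)/c+\Delta_i\le(e_i+\Delta_i)/c'.$$
The average of the left side over $i\notin I$ is at least $\alpha\xi-k/t$. The average of $\Delta_i$ is at most $(t-k)^{-1/2}$. Insert the resulting bound on the average of $e_i$ in (9), sum over $\sigma$, and average over $w$. This proves (8).

*Proof of* (iii). By (8), $Q_k\le e^{-c'\xi k}+o(1)$ as $t\to\infty$, uniformly in the formula and the labels. For each $k$ used in the game, split $U$ into three parts.

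- The part with $\operatorname{err}(u)\ge R/k$ contributes at most $\sqrt{Q_k}\le e^{-c'R/2}+o(1)$ to (iii), taking $\xi=R/k$.
- On the part with $\operatorname{err}(u)\le1/(Rk)$, we have $\mathbb P(Y_I\ne\sigma_w^*\mid u)\le1/R$. It contributes at most $1/R$.
- The remaining parts are disjoint for the $R$ values of $k$. They contribute at most $1/R$ on average.

The total is at most $\delta$ for large $R$ and $t$. Both are constants, so the game has polynomial size. □

**Lemma 4.3** *For every $\theta\in(0,1)$, there is a rational polynomial*
$$\beta(S,T)=\sum_{j=0}^r\binom rj\gamma_jS^{r-j}T^j$$
*such that $\beta(s^2,t^2)$ is convex, $\gamma_0=\gamma_1=1$, and $\gamma_r\le\kappa_l^{-r}+\theta$. If $r\le4$, all $\gamma_j$ can be taken nonnegative.*

*Proof* Let $b$ attain (2), and define $\beta_0$ by $\beta_0(s^2,t^2)=b(s,t/\sqrt{\kappa_l})$. Its coefficients satisfy $\gamma_0=\gamma_1=1$ and $\gamma_r=\kappa_l^{-r}$. Also $\gamma_{r-1}\ge0$, because $b_{ss}(0,1)\ge0$.

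For $r\le4$, this leaves only the sign of $\gamma_2$ when $l=8$. Write $b=\sum_k\binom8ka_ks^{8-k}t^k$. Then $a_2=\kappa_8/7\ge1$, and exchanging $s$ and $t$ shows that $a_6\le a_2$. Convexity at $(1,e)$ in the direction $(1,-6e)$ reads
$$1-21e^2a_2+315e^4a_4+469e^6a_6+36e^8\ge0.$$
Taking $e^2=1/10$ gives $a_4>0$.

Now take $(1-\theta)\beta_0+\theta(S+T)^r$. The associated binary form has a positive definite Hessian away from the origin. The required inequalities for the coefficients are strict. So $\gamma_2,\dots,\gamma_r$ can be perturbed to rational values. □

The form $\beta(s^2,t^2)$ is nondecreasing in $|s|$ and $|t|$. Thus $\beta$ has nonnegative partial derivatives for $S,T\ge0$. Moreover, $\beta(S(x),T(x))$ is convex whenever $S$ and $T$ are positive semidefinite quadratic forms.

Given a finite alphabet and a number $M$, define
$$\Phi(\pi)=\sum_{\sigma_1,\dots,\sigma_r}\omega(\sigma_1,\dots,\sigma_r)\,\pi_{\sigma_1}\cdots\pi_{\sigma_r},$$
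where
$$\omega=\begin{cases}1,&\text{if no symbol is repeated},\\ \gamma_j,&\text{if exactly one symbol is repeated, and it occurs }j\text{ times},\\ M,&\text{if two or more symbols are repeated}.\end{cases}$$
For a symbol $\tau$, put $\Phi_\tau(\pi)=\beta(\sum_{\sigma\ne\tau}\pi_\sigma,\pi_\tau)$. The identity $\gamma_0=\gamma_1$ allows $\Phi$ to imitate $\Phi_\tau$ without knowing $\tau$.

**Lemma 4.4** *There are integers $M,K\ge1$, depending only on $\beta$ and $\theta$, with the following property. For every probability vector $\pi$ and every symbol $\tau$, with $\nu=\max_{\sigma\ne\tau}\pi_\sigma$:*

(i) *$\partial_\sigma\Phi\ge-\theta$ and $|\partial_\sigma\partial_{\sigma'}\Phi|\le K$;*

(ii) *$|\partial_\sigma(\Phi-\Phi_\tau)|\le K\nu$ and $|\partial_\sigma\partial_{\sigma'}(\Phi-\Phi_\tau)|\le K\nu+K\mathbf 1_{\sigma=\sigma'\ne\tau}$;*

(iii) *$\Phi\ge1-K\max_\sigma\pi_\sigma$.*

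*Proof* The quantities $\Phi$, $\partial_\sigma\Phi/r$ and $\partial_\sigma\partial_{\sigma'}\Phi/(r(r-1))$ are expectations of $\omega$. In them, zero, one or two entries are fixed, and the others are drawn independently from $\pi$. The same holds for $\Phi_\tau$ with $\gamma_J$ in place of $\omega$, where $J$ counts the entries equal to $\tau$.

We have $\omega=\gamma_J$ unless a symbol other than $\tau$ is repeated. Two entries, at least one of them random, coincide at such a symbol with probability at most $\nu$. For any fixed $M$, this proves (ii) with a suitable $K$. The same collision bound proves (iii), and the second part of (i) is immediate.

It remains to choose $M$ so that $\partial_\sigma\Phi\ge-\theta$. For $r\le4$, all coefficients are nonnegative. Let $r\ge5$, let $\Gamma=\max_j|\gamma_j|$, and take for $\tau$ a most likely symbol. Since $\omega\ge-\Gamma$,
$$\partial_\sigma\Phi\ge\partial_\sigma\Phi_\tau-2\Gamma r^3\nu\ge-2\Gamma r^3\nu.$$
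This suffices if $\nu\le\nu_0=\theta/(2\Gamma r^3)$. Otherwise two symbols have probability at least $\nu_0$. Both are repeated among the $r-1\ge4$ random entries with probability at least $\nu_0^4$. Then $\partial_\sigma\Phi\ge r(M\nu_0^4-\Gamma)\ge0$, provided $M\ge\Gamma\nu_0^{-4}$. □

We now define the tensor. Fix a rational $\theta\in(0,1)$, choose $\beta,M,K$ as above, and take the game of Lemma 4.2. There is one variable $x_{u,a}$ for each $u$ and each label $a$ of $u$. Write $x_u=(x_{u,a})_a$, and put
$$f_u=|x_u|^2,\qquad\bar f=\mathbb Ef_u=\frac{|x|^2}{|U|},\qquad F=\mathbb Ef_u^2,$$
$$\pi^w_\sigma=\mathbb E\Big[\sum_{a:\,p_{uw}(a)=\sigma}x_{u,a}^2\ \Big|\ w\Big],\qquad\mu_w=\sum_\sigma\pi^w_\sigma,\qquad\nu_w=\max_{\sigma\ne\sigma_w^*}\pi^w_\sigma.$$

By Jensen's inequality, Lemma 4.2(iii) extends to randomized labels. So, for any $T>0$, the vertices with $f_u\le T$ contribute at most $\delta T$ to $\mathbb E\nu_w$. The others contribute at most $\mathbb E[f_u\mathbf 1_{f_u>T}]\le F/T$. Hence
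$$\mathbb E\nu_w\le2\sqrt{\delta F}.\tag{10}$$

Consider the following form of degree $l$:
$$\Psi(x)=\mathbb E_w\big[\Phi(\pi^w)+2\theta\mu_w^r\big]+\theta\,\mathbb E_u(f_u+\bar f)^r.\tag{11}$$
It does not involve $\sigma^*$, and its rational coefficients are computable in polynomial time.

**Lemma 4.5** *If $\delta$ is small enough in terms of $l$, $\theta$ and $K$, then $\Psi$ is convex.*

*Proof* We show that the second derivative at $x$ in a direction $y$ is nonnegative.

If $r=2$, then $\Psi=\sum M_{ij}x_i^2x_j^2$ with $M_{ij}=M_{ji}\ge0$. The second derivative is
$$4\sum M_{ij}(x_i^2y_j^2+2x_iy_ix_jy_j).$$
Replace both $|x_i|$ and $|y_i|$ by $|x_iy_i|^{1/2}$, keeping the products $x_iy_i$. This does not increase the sum. So for $r=2$ we may assume $|x_i|=|y_i|$ for all $i$.

For every $r$, we may assume by homogeneity that $\bar f=1$, and then $F\ge1$. Put
$$\bar q=\mathbb E|y_u|^2,\qquad h_u=f_u^{(r-1)/2}|y_u|,\qquad Z=\mathbb Eh_u^2.$$
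The last term of (11) has second derivative at least
$$2r\theta\,\mathbb E\big[(f_u+1)^{r-1}(|y_u|^2+\bar q)\big]\ge2\theta(Z+F\bar q).\tag{12}$$
For $r\ge3$, this uses $(f_u+1)^{r-1}\ge f_u^2$. For $r=2$, it uses $Z=F$ and $\bar q=1$.

Fix $w$ and write $\pi^w_\sigma(x+ty)=\pi_\sigma+2ts_\sigma+t^2q_\sigma$. Put $q_w=\sum_\sigma q_\sigma$ and $H_w=\mathbb E[\,|x_u||y_u|\mid w]$. By the Cauchy–Schwarz inequality,
$$s_\sigma^2\le\pi_\sigma q_\sigma,\qquad\sum_\sigma|s_\sigma|\le H_w\le\sqrt{\mu_wq_w}.$$
The second derivative of $\Phi(\pi^w)$ is
$$2\sum_\sigma\partial_\sigma\Phi\,q_\sigma+4\sum_{\sigma,\sigma'}\partial_\sigma\partial_{\sigma'}\Phi\,s_\sigma s_{\sigma'},$$
and that of $2\theta\mu_w^r$ is at least $8\theta\mu_w^{r-1}q_w$. Let $\Lambda_w$ be the sum of these two derivatives. By Lemma 4.4(i) and homogeneity,
$$\Lambda_w\ge6\theta\mu_w^{r-1}q_w-4K\mu_w^{r-2}H_w^2.\tag{13}$$
Put $\zeta=\theta/(2K)$. We distinguish three cases.

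*Case 1: $\nu_w\le\zeta\mu_w$.* Take $\tau=\sigma_w^*$, or any label if $\varphi$ is unsatisfiable. The form $\Phi_\tau(\pi^w)$ is convex in $x$. By Lemma 4.4(ii), the second derivative of $(\Phi-\Phi_\tau)(\pi^w)$ has absolute value at most
$$2K\zeta\mu_w^{r-1}q_w+4K\mu_w^{r-2}\Big(\zeta H_w^2+\sum_{\sigma\ne\tau}\pi_\sigma q_\sigma\Big)\le5\theta\mu_w^{r-1}q_w.$$
Hence $\Lambda_w\ge0$.

*Case 2: $\mu_w^{r-1}\le\zeta F$.* By (13), $\Lambda_w\ge-2\theta Fq_w$. These $w$ contribute at least $-2\theta F\bar q$ to $\mathbb E\Lambda_w$.

*Case 3: $w$ lies in the remaining set $E$.* Here $\mu_w>(\zeta F)^{1/(r-1)}\ge\zeta$, and so $\nu_w>\zeta^2$. By Markov's inequality, $\mathbb E\mu_w=1$ and (10),
$$\mathbb P(E)\le\min\big\{(\zeta F)^{-1/(r-1)},\ 2\zeta^{-2}\sqrt{\delta F}\big\}.$$
Use the first bound if $F\ge\delta^{-1/2}$, and the second otherwise. It follows that $\mathbb P(E)\to0$ as $\delta\to0$, uniformly in $x$ and $\varphi$.

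Splitting $H_w$ according to whether $f_u\le\zeta\mu_w$ gives
$$\mu_w^{r-2}H_w^2\le2\zeta\mu_w^{r-1}q_w+2\zeta^{2-r}\,\mathbb E[h_u\mid w]^2.$$
By (13), therefore, $\Lambda_w\ge-8K\zeta^{2-r}\mathbb E[h_u\mid w]^2$. By Lemma 4.2(i),
$$\mathbb E_w\big[\mathbf 1_E\,\mathbb E[h_u\mid w]^2\big]\le2(\mathbb P(E)+\delta)Z.$$
For small $\delta$, the set $E$ thus contributes at least $-2\theta Z$.

Altogether $\mathbb E\Lambda_w\ge-2\theta(Z+F\bar q)$. Adding (12) completes the proof. □

**Theorem 4.1** *Fix an even $l\ge4$ and $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no deterministic or bounded-error randomized polynomial-time algorithm has ratio $\kappa_l-\varepsilon$ for (1) on convex positive definite rational tensors of order $l$. This holds even for $A=I$.*

*Proof* Let $\varphi$ have at most one solution, and define $\mathcal Bx^l=\Psi(x)+\theta\bar f^{\,r}$. A convex form of degree $l$ is nonnegative. So $\mathcal B$ is convex and positive definite by Lemma 4.5. Let $b_*$ be the minimum of $\mathcal Bx^l$ subject to $\bar f=1$. For $A=I$, we have $\lambda_{\max}=|U|\,b_*^{-1/r}$.

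Suppose that $\varphi$ is satisfiable, and take $x_{u,a}=\mathbf 1_{a=a_u^*}$. Then $f_u=1$ for all $u$, and $\pi^w$ is the point mass at $\sigma_w^*$. Thus $\Phi(\pi^w)=\gamma_r$, and
$$b_*\le\kappa_l^{-r}+(2^r+4)\theta.\tag{14}$$

Suppose that $\varphi$ is unsatisfiable, and let $\bar f=1$. By Euler's identity and Lemma 4.4(i), $\Phi(\pi^w)+2\theta\mu_w^r\ge0$. If $F\ge1/\theta$, then $\mathcal Bx^l\ge\theta F\ge1$.

Let $F<1/\theta$. In the unsatisfiable case, $\nu_w$ is the maximum over all labels. So Lemma 4.4(iii) and the nonnegativity just shown give
$$\Phi(\pi^w)+2\theta\mu_w^r\ge(\mu_w-K\nu_w)_+^r.$$
By Jensen's inequality and (10), $\mathcal Bx^l\ge(1-2K\sqrt{\delta/\theta})_+^r$. For small $\delta$, both cases give
$$b_*\ge1-\theta.\tag{15}$$

For small $\theta$, (14) and (15) separate the values of $\lambda_{\max}/|U|$ by a factor greater than $\kappa_l-\varepsilon$. An algorithm with that ratio would distinguish formulas with exactly one solution from unsatisfiable ones. By the theorem of Valiant and Vazirani [26], this implies $\mathrm{NP}=\mathrm{RP}$. □

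**Corollary 4.1** *Fix an even $l\ge4$ and $\varepsilon>0$. The smallest Z-eigenvalue of a convex positive definite rational tensor of order $l$ can be approximated within $\kappa_l^{l/2}+\varepsilon$ in polynomial time. It cannot be approximated within $\kappa_l^{l/2}-\varepsilon$ in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof* Apply Theorems 3.2 and 4.1 with $A=I$. □

## 5 Values of the ratio

Convex binary forms have a semidefinite description (see [8]), so each $\kappa_l$ is the value of a semidefinite program. We determine $\kappa_4$ and the growth of $\kappa_l$. The order $l\log l$, and the Poisson estimate used below, also occur in Markov inequalities for homogeneous polynomials on normed spaces [24].

**Lemma 5.1** $\limsup_{l\to\infty}\kappa_l/(l\log l)\le2/\pi^2$.

*Proof* Let $b$ attain (2), and put $p(t)=b_t(1,t)/l$. Then $p$ is nondecreasing and $p'(0)=\kappa_l$. Since $b(1,t)^{1/l}$ is 1-Lipschitz, $|p(t)|\le(1+|t|)^l$. For $0<|y|\le1$, the Poisson inequality gives
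$$\log|p(x+iy)|\le l|x|+\frac{2l|y|}\pi\int_0^\infty\frac{\log(1+\tau)}{\tau^2+y^2}\,d\tau\le l|x|+\frac{2l|y|}\pi\Big(\log\frac1{|y|}+2\Big).$$

Hence the functions $p(z/(l\log l))$ form a normal family. Every limit $q$ is nondecreasing on $\mathbb R$ and satisfies $|q(z)|\le e^{(2/\pi)|\operatorname{Im}z|}$. So $q'$ has exponential type at most $2/\pi$, is nonnegative on $\mathbb R$, and has integral at most $2$.

By the Fejér–Riesz–Akhiezer factorization [5, Section 7.5], $q'=|h|^2$ on $\mathbb R$, with $h$ entire of type at most $1/\pi$. The Paley–Wiener theorem and the Cauchy–Schwarz inequality give
$$q'(0)=|h(0)|^2\le\pi^{-2}\int_{\mathbb R}|h|^2\le2/\pi^2.$$
Since $q'(0)$ is the corresponding limit of $\kappa_l/(l\log l)$, the lemma follows. □

**Lemma 5.2** $\liminf_{l\to\infty}\kappa_l/(l\log l)\ge2/\pi^2$.

*Proof* For an even polynomial $f$ of degree at most $l$, put $b(s,t)=s^lf(lt/s)$. Compute the Hessian of $b$ at $(1,t)$ in the basis $(1,t),(0,1)$. This shows that $b$ is convex exactly when
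$$\mathcal M(f)=\begin{pmatrix}f&f'\\ f'&\frac l{l-1}f''\end{pmatrix}\succeq0\quad\text{on }[0,\infty).$$
We build $f$ from three pieces. Fix $a>a_1>1$ and $\delta\in(0,1)$, and put $W(u)=(1+a_1u/l)^{l-4}$ for $u\ge0$.

*A strictly convex piece.* Let $E(u)=\int_{-a}^a(1+wu/l)^l\,dw$. Then
$$\mathcal M(E)=\int_{-a}^a(1+wu/l)^{l-2}zz^{\mathrm T}dw,\qquad z=(1+wu/l,\ w)^{\mathrm T}.$$
Restricting the integral to $[a_1,a]$ gives
$$\mathcal M(E)\succeq c\,(1+a_1u/l)^{l-2}(1+u/l)^{-2}I\succeq cWI,\tag{16}$$
where $c>0$ depends only on $a$ and $a_1$.

*A smooth piece.* Bernstein's weighted approximation theorem (see [18]) states that every continuous function that is $o(e^{a_1|u|})$ can be approximated uniformly by polynomials with weight $e^{-a_1|u|}$. Choose an even polynomial $R$, independent of $l$, with
$$R(0)=1,\qquad|R''(u)-e^{|u|}|\le\delta e^{a_1|u|}.$$
For $u\ge0$, the function $R+u$ and its first two derivatives are then within $\delta e^{a_1u}$ of $e^u$.

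As $l\to\infty$, $W\to e^{a_1u}$ locally uniformly. Also, for each $j$ there is $c_j>0$ with $W\ge c_ju^j$ for all large $l$. Treating bounded and large $u$ separately, we obtain, for large $l$,
$$\mathcal M(R+u)\succeq-3\delta WI\quad\text{on }[0,\infty).\tag{17}$$

*A rounded corner.* Let $N=\lfloor l/\log l\rfloor$, and put
$$Q(u)=\prod_{j=1}^N\Big(1+\frac{iu}{\pi j}\Big),\qquad S=\sum_{j=1}^N\frac1{\pi j}\sim\frac{\log l}\pi.$$
Define an even polynomial $P$ of degree at most $2N$ by
$$P''(u)=\frac{2(\operatorname{Im}Q(u))^2}{\pi Su^2},\qquad P(0)=P'(0)=0.$$
Then $P''\ge0$ and $P''(0)=2S/\pi$.

For large $l$,
$$(1+u)|Q(u)|^2\le W(u)\quad\text{on }[0,\infty).\tag{18}$$
Indeed, the left side is at most $(1+u)\sinh u/u\le e^u$. This is at most $W$ on $[0,t_0l]$, for a small $t_0$ depending on $a_1$. For $u\ge t_0l$, the logarithmic derivative of the left side is at most $(2N+1)/u$, while that of $W$ is at least $(l-4)t_0/((1+t_0)u)$. This proves (18).

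Put $u_l=(\log l)^{-1/2}$. On $[0,u_l]$, we have $|Q|\to1$ uniformly. The argument of $Q(u)$ lies in $[0,Su]$ and equals $Su+O(u^3)$. Substituting $z=Su$, dominated convergence gives
$$P'(u_l)\to\frac2\pi\int_0^\infty\frac{\sin^2z}{z^2}\,dz=1.$$

For $u\ge u_l$, the monotonicity of $|Q|$ gives $0\le P'(u)-P'(u_l)\le2|Q(u)|^2/(\pi Su_l)$, and $Su_l\to\infty$. By (18), $|P'-1|+|P-u|=o(1)W$ uniformly on this range. Since $P''\ge0$, (17) yields $\mathcal M(R+P)\succeq-4\delta WI$ there.

The same bound holds on $[0,u_l]$. On that interval $R+P=1+o(1)$, $|R'+P'|\le1+o(1)$ and $R''+P''\ge1-\delta-o(1)$.

*Conclusion.* Put $f=R+P+\eta E$ with $\eta=4\delta/c$. By (16), the form $b$ is convex for large $l$. It satisfies
$$b(1,0)=1+2a\eta,\qquad b(0,1)=\frac{2\eta a^{l+1}}{l+1},\qquad b_{tt}(1,0)\ge\frac{2Sl^2}\pi.$$
Rescaling the two variables makes $b$ admissible. Therefore
$$\kappa_l\ge\frac{b_{tt}(1,0)}{l\,b(1,0)^{1-2/l}\,b(0,1)^{2/l}}\ge\frac{(2/\pi^2-o(1))\,l\log l}{(1+2a\eta)a^2}.$$
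Let $\delta\to0$, and then $a\to1$. □

**Theorem 5.1** *We have $\kappa_4=3$, and $\kappa_l\sim(2/\pi^2)\,l\log l$ as $l\to\infty$ through even integers.*

*Proof* An admissible quartic has the form $s^4+6cs^2t^2+t^4$. Convexity at $(1,1)$ in the direction $(1,-1)$ forces $c\le1$. So $\kappa_4\le3$, and equality follows from Lemma 3.1. The asymptotic formula follows from Lemmas 5.1 and 5.2. □

## 6 Conclusions

For a matrix with a positive eigenvalue and a convex positive definite tensor of fixed even order $l$, the second-order conditions determine the largest $\mathcal B$-eigenvalue up to the factor $\kappa_l$. A trust region method comes arbitrarily close to this factor in polynomial time. If $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time method improves on it by any constant. For fourth-order tensors, the threshold is $3$ for problem (1) and $9$ for the smallest Z-eigenvalue.

Our reduction needs a unique satisfying assignment to make the tensor convex. We do not know whether $\mathrm P\ne\mathrm{NP}$ suffices for Theorem 4.1. We also do not know the threshold when the tensor comes with a sum-of-squares certificate of convexity.

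## References

1. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A., Tsitsiklis, J.N.: NP-hardness of deciding convexity of quartic polynomials and related problems. Math. Program. **137**, 453–476 (2013)
2. Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., Zhou, Y.: Hypercontractivity, sum-of-squares proofs, and their applications. In: Proc. STOC (2012)
3. Bhaskara, A., Vijayaraghavan, A.: Approximating matrix $p$-norms. In: Proc. SODA (2011)
4. Bhattiprolu, V., Lee, E., Naor, A.: A framework for quadratic form maximization over convex sets through nonconvex relaxations. In: Proc. STOC (2021)
5. Boas, R.P.: Entire Functions. Academic Press, New York (1954)
6. Cao, M., Huang, Q., Yang, Y.: A self-adaptive trust region method for extreme $\mathcal B$-eigenvalues of symmetric tensors. Numer. Algor. **81**, 407–420 (2019)
7. Cui, C., Dai, Y., Nie, J.: All real eigenvalues of symmetric tensors. SIAM J. Matrix Anal. Appl. **35**, 1582–1601 (2014)
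8. El Khadir, B.: On sum of squares representation of convex forms and generalized Cauchy–Schwarz inequalities. SIAM J. Appl. Algebra Geom. **4**, 377–400 (2020)
9. Feige, U., Kilian, J.: Two-prover protocols—low error at affordable rates. SIAM J. Comput. **30**, 324–346 (2000)
10. Friggstad, Z., Khodamoradi, K., Salavatipour, M.R.: Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. In: Proc. SODA (2019)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms **12** (2016)
13. Hao, C., Cui, C., Dai, Y.: A feasible trust-region method for calculating extreme Z-eigenvalues of symmetric tensors. Pac. J. Optim. **11**, 291–307 (2015)
14. Hillar, C.J., Lim, L.-H.: Most tensor problems are NP-hard. J. ACM **60** (2013)
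15. Kindler, G., Naor, A., Schechtman, G.: The UGC hardness threshold of the $L_p$ Grothendieck problem. Math. Oper. Res. **35**, 267–283 (2010)
16. Kolda, T., Mayo, J.: Shifted power method for computing tensor eigenpairs. SIAM J. Matrix Anal. Appl. **32**, 1095–1124 (2011)
17. Lim, L.-H.: Singular values and eigenvalues of tensors: a variational approach. In: Proc. IEEE CAMSAP, pp. 129–132 (2005)
18. Lubinsky, D.S.: A survey of weighted polynomial approximation with exponential weights. Surv. Approx. Theory **3**, 1–105 (2007)
19. Mei, S., Misiakiewicz, T., Montanari, A., Oliveira, R.I.: Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In: Proc. COLT (2017)
20. Montanari, A.: A Grothendieck-type inequality for local maxima. arXiv:1603.04064 (2016)
21. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17**, 533–540 (1965)
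22. Paradise, O.: Smooth and strong PCPs. Comput. Complex. **30** (2021)
23. Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symb. Comput. **40**, 1302–1324 (2005)
24. Révész, Sz., Sarantopoulos, Y.: On Markov constants of homogeneous polynomials over real normed spaces. East J. Approx. **9**, 277–304 (2003)
25. So, A.M.-C.: Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. Math. Program. **129**, 357–382 (2011)
26. Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theor. Comput. Sci. **47**, 85–93 (1986)
27. Ye, Y.: On affine scaling algorithms for nonconvex quadratic programming. Math. Program. **56**, 285–300 (1992)
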